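\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,float}
\usepackage[left=3.2cm,top=3.5cm,right=3.2cm,nohead,foot=1cm]{geometry}
\usepackage{hyperref}

\newcommand{\vece}{\mathbf{e}}
\newcommand{\vecf}{\mathbf{f}}
\newcommand{\vecg}{\mathbf{g}}
\newcommand{\vecr}{\mathbf{r}}
\newcommand{\vecu}{\mathbf{u}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\vecz}{\mathbf{z}}
\newcommand{\area}{\mathcal{A}}

\title{A Short Proof of the Optimal Link Ratio\\ for Purcell's Swimmer at Small Amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider Purcell's $3$-link swimmer with equal arms and fixed total length, in Resistive Force Theory with distinct drag coefficients. Giraldi, Martinon and Zoppello showed that, for small strokes near the straight shape, the leading term of its displacement is largest when the link ratio is $(\sqrt{10}-1)/3$. Their derivation rests on a Lie bracket evaluated by computer algebra. We give a proof by hand, about one page long, which reduces the computation to the area and the centroid of a triangle. It applies to every small stroke near the straight shape and gives the longitudinal displacement with an error of fourth order.
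\end{abstract}

\section{Introduction}

A microscopic swimmer cannot rely on inertia: the viscous forces and torques acting on it cancel at every instant, and its motion is determined by its changes of shape. Purcell's three-link swimmer \cite{Purcell77} is a basic model of this regime. It has a central link of length $L_2$ and two arms of length $L$. In the Resistive Force Theory (RFT) of Gray and Hancock \cite{GrayHancock55}, the fluid acts on it through a tangential drag coefficient $\xi$ and a normal one $\eta$. Giraldi, Martinon and Zoppello \cite{GMZ15} found that a small octagonal stroke near the straight shape moves this swimmer, at leading order, by the area of the octagon times
\begin{equation}
\label{eq:K}
K=\frac{\eta-\xi}{\xi}\,\frac{L^3L_2(3L+2L_2)}{(2L+L_2)^4}\,.
\end{equation}
For $\eta\neq\xi$ and a fixed total length, $|K|$ is largest at $L_2/L=(\sqrt{10}-1)/3$. The purpose of this note is to give a simpler proof of their result.

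Small square strokes had been analyzed by Becker, Koehler and Stone \cite{BKS03} (see also \cite{KoensLauga21}), and Tam and Hosoi \cite{TamHosoi07} had optimized strokes and lengths numerically. In \cite{GMZ15} the balance equations are solved at a general shape, which yields two vector fields whose expressions fill several pages. Their flows are expanded along the sides of the octagon, and their Lie bracket is evaluated by computer algebra. Wiezel and Or \cite{WiezelOr16} recovered \eqref{eq:K} for $\eta=2\xi$, again by solving the equations at a general shape and differentiating the solution. They also showed that the leading-order optimum does not depend on the stroke, and computed the next term for square and circular strokes, which we do not do. Alouges et al.\ \cite{ADGOW19} deduced from symmetry the form of the leading term for $N$ equal links, and the absence of drift and rotation at second order. Symmetry alone does not give the coefficient.

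Here the equations are never solved at a bent shape, and no vector field is differentiated. We follow the centroid of the swimmer, whose longitudinal velocity is an integral of normal velocity times slope. Since the slope is small, the normal velocity is needed only for the straight swimmer, where it is given by two uncoupled scalar equations. The ingredients are classical. The thrust integral goes back to \cite{GrayHancock55} (see the review \cite{LaugaPowers09}), small undulations of a finite filament were studied in \cite{PironneauKatz74}, and the benefit of an averaged body frame was stressed by Hatton and Choset \cite{HattonChoset13}. Our contribution is to combine them into a short and complete proof of \eqref{eq:K}, including the error bound.

Section \ref{sec:model} sets up the model and Section \ref{sec:strokes} describes the strokes. The proof is in Section \ref{sec:design}. Section \ref{sec:numerical} checks the formula against published values.

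\section{Modeling}
\label{sec:model}

\textbf{The swimmer.} Let $c=2L+L_2>0$ be the total length, so that $0\le L\le c/2$. We label the points of the swimmer by their arc length $s\in[-c/2,c/2]$. Integrals without limits are taken over this interval. The arms are $I_1=[-c/2,-L_2/2]$ and $I_3=[L_2/2,c/2]$. The central link has midpoint $\vecx=(x,y)$ and orientation $\theta$, and the joint angles are $\beta_1,\beta_3$. As in the velocity formulas of \cite{GMZ15}, the angle $\varphi(s)$ between the swimmer and the $x$-axis is $\theta$ on the central link and $\theta-\beta_i$ on $I_i$. The point $s$ is thus located at
\begin{equation}
\label{eq:position}
\vecr(s)=\vecx+\int_0^s\bigl(\cos\varphi(\sigma),\sin\varphi(\sigma)\bigr)\,d\sigma\,.
\end{equation}
We write $\vecv=(v_x,v_y)=\dot\vecr$ for its velocity, $\vece^\bot=(-\sin\varphi,\cos\varphi)$ for the unit normal, and $v_\bot=\vecv\cdot\vece^\bot$.

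\medskip
\noindent\textbf{Dynamics.} In RFT, with $\xi,\eta>0$, the force density and the balance laws are
\begin{equation}
\label{eq:balance}
\vecf=-\xi\,\vecv-(\eta-\xi)\,v_\bot\vece^\bot,\qquad
\int\vecf\,ds=0,\qquad \int(\vecr-\vecx)\times\vecf\,ds=0\,,
\end{equation}
where $\times$ denotes the determinant of two plane vectors. These are three linear equations for $(\dot x,\dot y,\dot\theta)$, and the usual dissipation argument shows that they have a unique solution. Indeed, if $\dot\beta_1=\dot\beta_3=0$ the motion is rigid, so \eqref{eq:balance} gives $0=-\int\vecf\cdot\vecv\,ds\ge\min(\xi,\eta)\int|\vecv|^2ds$, which forces $\dot x=\dot y=\dot\theta=0$. Hence the state $\vecz=(\beta_1,\beta_3,x,y,\theta)$ obeys
\begin{equation}
\label{eq:ode}
\dot\vecz=\vecg_1(\vecz)\,\dot\beta_1+\vecg_2(\vecz)\,\dot\beta_3
\end{equation}
with smooth vector fields $\vecg_1,\vecg_2$. They are independent of $\vecx$, periodic in the angles and continuous in the angles and $L\in[0,c/2]$, so they are bounded in terms of $c,\xi,\eta$. We shall not need their expressions.

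\section{Small strokes}
\label{sec:strokes}

\textbf{Size and area.} A stroke is a closed Lipschitz curve $\gamma=(\beta_1,\beta_3):[0,T]\to\mathbb{R}^2$. For $0<\varepsilon\le1$, we call it $\varepsilon$-\emph{small} if its length is at most $\varepsilon$ and $|\beta_1|,|\beta_3|\le\varepsilon$ along it. Its signed area is
\begin{equation}
\label{eq:area}
\area=\oint_\gamma\beta_1\,d\beta_3=-\oint_\gamma\beta_3\,d\beta_1\,.
\end{equation}
We choose the axes so that $\theta(0)=0$, and write $\Delta$ for the change of a quantity between the times $0$ and $T$. Equation \eqref{eq:ode} is invariant under reparametrization, so we may run through $\gamma$ at unit speed. Then $T\le\varepsilon$, and since the $\vecg_i$ are bounded,
\begin{equation}
\label{eq:apriori}
\dot\vecz=O(1),\qquad \theta=O(\varepsilon),\qquad \varphi=O(\varepsilon)\,.
\end{equation}
Throughout the proof, the constants in $O(\cdot)$ depend only on $c,\xi,\eta$, and relations between velocities hold for almost every $t$.

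\medskip
\noindent\textbf{Octagons.} The strokes of \cite{GMZ15} have successive sides $\vecu_1,\dots,\vecu_4,-\vecu_1,\dots,-\vecu_4$, with $|\vecu_i|=a_i$, and turn by $\pi/4$ at each vertex. If such an octagon passes through or surrounds the origin and has perimeter $\varepsilon\le1$, it is $\varepsilon$-small. When it is run counterclockwise, the shoelace formula gives
\begin{equation}
\label{eq:C}
\area=\sum_{1\le i<j\le4}\vecu_i\times\vecu_j
=a_1a_3+a_2a_4+\frac{\sqrt2}{2}\,(a_1+a_3)(a_2+a_4)\,,
\end{equation}
which is the constant $C$ of \cite{GMZ15}.

\section{Optimal swimmer design}
\label{sec:design}

We fix an $\varepsilon$-small stroke, compute the displacement, and then maximize its leading term.

\medskip
\noindent\textbf{Balance near the straight shape.} Differentiating \eqref{eq:position} and using \eqref{eq:apriori}, we get $v_x=\dot x+O(\varepsilon)$ and $v_y=w+O(\varepsilon^2)$, where
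\begin{equation}
\label{eq:w}
w(s):=\dot y+s\,\dot\theta+\rho(-s)\,\dot\beta_1-\rho(s)\,\dot\beta_3,\qquad \rho(s):=\max(s-L_2/2,\,0)\,.
\end{equation}
The horizontal force balance is the exact identity
\begin{equation}
\label{eq:thrust}
\xi\int v_x\,ds=(\eta-\xi)\int v_\bot\sin\varphi\,ds\,.
\end{equation}
Its right side is $O(\varepsilon)$. Hence $\dot x=O(\varepsilon)$, so $v_x=O(\varepsilon)$, and therefore
\[
v_\bot=v_y\cos\varphi-v_x\sin\varphi=w+O(\varepsilon^2),\qquad
\vecf=\bigl(O(\varepsilon),\,-\eta w+O(\varepsilon^2)\bigr)\,.
\]
As $\vecr-\vecx=\bigl(s+O(\varepsilon^2),O(\varepsilon)\bigr)$, the vertical force balance and the torque balance become
\begin{equation}
\label{eq:moments}
\int w\,ds=O(\varepsilon^2),\qquad \int s\,w\,ds=O(\varepsilon^2)\,.
\end{equation}

\noindent\textbf{Drift and rotation.} The region under the graph of $\rho$ is a triangle of area $L^2/2$, with centroid at $s=c/2-L/3$. Since $\int s\,ds=0$ and $\int s^2ds=c^3/12$, the two equations \eqref{eq:moments} read
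\begin{equation}
\label{eq:recoil}
\begin{aligned}
\dot y&=p\,(\dot\beta_3-\dot\beta_1)+O(\varepsilon^2),&\qquad p&:=\frac{L^2}{2c}\,,\\
\dot\theta&=q\,(\dot\beta_3+\dot\beta_1)+O(\varepsilon^2),&\qquad q&:=\frac{12}{c^3}\,\frac{L^2}{2}\Bigl(\frac c2-\frac L3\Bigr)=\frac{L^2(3c-2L)}{c^3}\,.
\end{aligned}
\end{equation}
The stroke is closed and $T\le\varepsilon$, so $\Delta y$ and $\Delta\theta$ are $O(\varepsilon^3)$.

\medskip
\noindent\textbf{Displacement over one stroke.} We integrate \eqref{eq:thrust} in time. On the left side, $\Delta\varphi=\Delta\theta=O(\varepsilon^3)$ and $\varphi=O(\varepsilon)$ give $\Delta\cos\varphi=O(\varepsilon^4)$. By \eqref{eq:position}, every point of the swimmer therefore advances by $\Delta x+O(\varepsilon^4)$, and the left side integrates to $\xi c\,\Delta x+O(\varepsilon^4)$.

On the right side, $v_\bot\sin\varphi=w\varphi+O(\varepsilon^3)$, and $\theta\int w\,ds=O(\varepsilon^3)$ by \eqref{eq:moments}. We may thus replace $\varphi$ by $\varphi-\theta$, which equals $-\beta_i$ on $I_i$ and vanishes on the central link. The arms have midpoints $\mp(c-L)/2$ and $w$ is affine on each of them, so
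\[
\int v_\bot\sin\varphi\,ds
=-L\beta_1\Bigl(\dot y-\frac{c-L}{2}\,\dot\theta+\frac L2\,\dot\beta_1\Bigr)
-L\beta_3\Bigl(\dot y+\frac{c-L}{2}\,\dot\theta-\frac L2\,\dot\beta_3\Bigr)+O(\varepsilon^3)\,.
\]
We insert \eqref{eq:recoil} and integrate over $[0,T]$. The terms $\beta_i\dot\beta_i$ give zero, and by \eqref{eq:area} each arm contributes $L\bigl(\frac{c-L}{2}\,q-p\bigr)\area+O(\varepsilon^4)$. The total coefficient of $\area$ is
\[
L\bigl((c-L)q-2p\bigr)=\frac{L^3}{c^3}\bigl((c-L)(3c-2L)-c^2\bigr)=\frac{L^3(c-2L)(2c-L)}{c^3}\,.
\]
Since $c-2L=L_2$ and $2c-L=3L+2L_2$, multiplying by $(\eta-\xi)/(\xi c)$ yields $\Delta x=K\area+O(\varepsilon^4)$, with $K$ as in \eqref{eq:K}.

\medskip
\noindent\textbf{Optimal ratio.} We have $K=\frac{\eta-\xi}{\xi}\,c\,F(L/c)$, where
\[
F(\lambda)=\lambda^3(1-2\lambda)(2-\lambda),\qquad F'(\lambda)=10\lambda^2\Bigl((1-\lambda)^2-\frac25\Bigr)\,.
\]
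On $[0,1/2]$ the function $F$ is nonnegative, strictly increasing up to $\lambda=1-\sqrt{2/5}$, and strictly decreasing afterwards. This completes the proof of the following statement.

\medskip
\noindent\textbf{Theorem.} \emph{Let $\xi,\eta>0$ and $c=2L+L_2$. For every $\varepsilon$-small stroke with signed area $\area$, the solution of \eqref{eq:position}--\eqref{eq:balance} with $\theta(0)=0$ satisfies
\begin{equation}
\label{eq:main}
\Delta x=\area\;\frac{\eta-\xi}{\xi}\;\frac{L^3L_2(3L+2L_2)}{(2L+L_2)^4}+O(\varepsilon^4),\qquad
\Delta y=O(\varepsilon^3),\qquad \Delta\theta=O(\varepsilon^3),
\end{equation}
with constants depending only on $c,\xi,\eta$. If $c$ is fixed and $(\eta-\xi)\area\neq0$, the absolute value of the leading term of $\Delta x$ attains its maximum only at
\begin{equation}
\label{eq:optimum}
L^*=c\Bigl(1-\sqrt{\tfrac25}\Bigr),\quad L_2^*=c\Bigl(2\sqrt{\tfrac25}-1\Bigr),\qquad\text{that is,}\qquad
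\frac{L_2^*}{L^*}=\frac{\sqrt{10}-1}{3}\approx0.721\,.
\end{equation}}

For octagons we have $\area=C$ by \eqref{eq:C}, and $O(\varepsilon^4)=o(\max_i a_i^3)$. The theorem thus contains the displacement formula and the optimal design of \cite[Eqs.~(13)--(15)]{GMZ15}.

\medskip
\noindent\textbf{Remark 1} (Lie bracket). The bracket computed by machine in \cite[Eq.~(12)]{GMZ15} follows as well. Recall that following smooth fields $\vecg_1,\vecg_2,-\vecg_1,-\vecg_2$ in turn, each for a time $h$, moves a point $\vecz$ by $h^2[\vecg_1,\vecg_2](\vecz)+O(h^3)$, where $[\vecg_1,\vecg_2]=\nabla\vecg_2\cdot\vecg_1-\nabla\vecg_1\cdot\vecg_2$ (see \cite{Coron07}). Applying \eqref{eq:main} to the boundary of the square $[0,h]^2$ gives
\[
[\vecg_1,\vecg_2](0,0,x,y,0)=(0,0,K,0,0)^T .
\]
Consequently $\Delta\vecz=\area\,[\vecg_1,\vecg_2](\vecz(0))+O(\varepsilon^3)$ for $\varepsilon$-small strokes. In \cite[Eq.~(11)]{GMZ15} the remainder of this intermediate vector formula is written $o(a_i^3)$. It comes from a second-order Taylor expansion, and we read it as a term of third order. For the $x$-component, \eqref{eq:main} proves the little-$o$ bound literally.

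\medskip
\noindent\textbf{Remark 2} (signs). The drawing of the swimmer in \cite{GMZ15} measures $\beta_3$ in the sense opposite to ours, and the octagon there is run clockwise. Each of these changes reverses the sign of $\area$, so together they give the same leading term $CK$.

\section{Numerical comparison}
\label{sec:numerical}

The checks in this section are not part of the proof. We take the standard slender-body value $\eta=2\xi$. With $\mu=L_2/c$, formula \eqref{eq:K} becomes $K=c\,\mu(1-\mu)^3(3+\mu)/16$. Multiplying by the area of a square or of a disk gives the leading terms in \cite[Proposition 3.1]{WiezelOr16}.

For $c=4$ the optimal swimmer has $K\approx0.0859$. Table \ref{tab:check} compares $K\area$ with three simulations from \cite[Table 1]{GMZ15}. Purcell's classical design $L=1$, $L_2=2$ has $K=7/128$. The gain at leading order is therefore about $57\%$, in line with the gain of roughly $60\%$ reported in \cite{GMZ15} at finite amplitude.

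\begin{table}[H]
\begin{center}
\caption{\label{tab:check} Leading term and simulated displacement for $c=4$.}
\smallskip
\begin{tabular}{|l|rrr|}
\hline
stroke & $\area$ & $K\area$ & $x(T)$ in \cite{GMZ15}\\
\hline
diamond, diagonal $1/4$ & $1/32$ & 2.68E-3 & 2.68E-3\\
diamond, diagonal $\pi/10$ & $\pi^2/200$ & 4.24E-3 & 4.23E-3\\
square, side $\pi/10$ & $\pi^2/100$ & 8.48E-3 & 8.42E-3\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}

In RFT, and for small strokes near the straight shape, the three balance laws of Purcell's swimmer can be used one at a time. The vertical force gives $\dot y$, the torque gives $\dot\theta$, and the horizontal force turns them into a displacement proportional to the area of the stroke. The optimal ratio of Giraldi, Martinon and Zoppello then comes from a quadratic equation. The argument does not address large amplitudes, where the simulations of \cite{GMZ15} indicate a smaller optimal ratio.

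\end{document}
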